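# SECOND-ORDER MINIMAX RISK FOR THE INDEX OF THE SINGLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

Several estimators of the single-index model attain the semiparametric efficiency bound, so limit distributions cannot separate them. We study the next term of the risk. We assume normal errors, a fixed dimension, a smooth design density with Gaussian-type tails, and an arbitrary class of uniformly Lipschitz, uniformly nonconstant links with $s\ge3/2$ derivatives in the $L^2$ sense. The minimax excess over the efficiency bound is shown to equal the minimax risk of estimating the derivative of the link when the index is known. The equality holds up to factors $1+o(1)$ in the risk and the sample size, a slight enlargement of the class, and an additive term $n^{-1+1/s}(\log n)^C$. On local Sobolev balls of integer order $s\ge2$, the excess has order $n^{-(2s-2)/(2s+1)}$, and we find its exact constant.

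## 1. INTRODUCTION

Consider $n$ independent observations from the single-index model

$$Y=g(U+\theta^\top V)+\varepsilon. \tag{1}$$

Here $X=(U,V^\top)^\top\in\mathbb R^{1+q}$, and both the link $g$ and $\theta\in\mathbb R^q$ are unknown. Root-$n$ estimators of $\theta$ include average derivatives (Powell, Stock, and Stoker, 1989), semiparametric least squares (Ichimura, 1993; Härdle, Hall, and Ichimura, 1993), and the structure-adaptive method of Hristache, Juditsky, and Spokoiny (2001). Xia (2006) derived the limit laws of the refined outer product of gradients estimator (rOPG) and the refined minimum average variance estimator (rMAVE). With errors independent of $X$, rMAVE is at least as efficient as rOPG, and under a normal design the two are tied.

These limit laws involve neither the smoother nor the bandwidth. They leave open how the link should be smoothed, and how close any estimator can come to the efficiency bound with $n$ observations.

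Higher-order expansions are available for particular estimators; see Härdle and Tsybakov (1993), Powell and Stoker (1996), and Xia, Härdle, and Linton (2012). For recent work on smoothing and efficiency, see also Xu, Jia, Chen, and Chen (2026). Second-order bounds valid for all estimators have been found in other models. Golubev and Härdle (2000) treated the partially linear model. The closest work to ours is Dalalyan, Golubev, and Tsybakov (2006). They showed that, for the shift of a symmetric periodic signal in white noise, the second-order term over a local Sobolev ball is the Pinsker risk for the derivative of the signal. Dalalyan (2007) and Castillo (2007) continued this work. We know of no such bound for (1).

We prove that the connection with derivative estimation holds in (1), and that it does not depend on Sobolev balls, linear smoothers, or Gaussian priors. Any estimator of $g'$ can be turned into an estimator of $\theta$ whose excess risk is essentially at most its own risk. Conversely, no estimator of $\theta$ can do essentially better than the minimax estimator of $g'$. For a local Sobolev ball of twice differentiable links, under our assumptions on the errors and the design, the unavoidable loss relative to the efficiency bound amounts to an explicit constant times $n^{3/5}$ observations.

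Section 2 defines the two estimation problems. Section 3 describes the estimator, Section 4 states the results, and Section 5 contains the proofs.

## 2. EXCESS RISK AND THE DERIVATIVE PROBLEM

Let $q\ge1$ be fixed and let $\Theta$ be a closed ball in $\mathbb R^q$. We make the following assumptions.

**(C1)** The error $\varepsilon$ is $N(0,\sigma^2)$ and independent of $X$.

**(C2)** $X$ has density $e^{-\Phi}$. The function $\Phi$ is infinitely differentiable, each of its derivatives of order two or more is bounded, and $\Phi(x)\ge c|x|^2-C$ for some $c>0$ and $C$.

**(C3)** Fix $A>0$ and $s=l+\alpha\ge3/2$, where $l$ is an integer and $0<\alpha\le1$. The link belongs to the set $\mathcal G$ of $A$-Lipschitz functions with $|g(0)|\le A$, with oscillation at least $1/A$ on $[-A,A]$, and with
$$\|g^{(l)}(\cdot+x)-g^{(l)}\|_{L^2[z,z+1]}\le A|x|^\alpha\qquad(z\in\mathbb R,\ |x|\le1).$$

Condition (C2) holds, for example, when $X$ is the sum of a bounded vector and an independent nondegenerate normal vector. Neither ellipticity nor a linearity condition is required.

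Let $Z_t=U+t^\top V$ have density $f_t$, and put
$$\mu_t(z)=E(V\mid Z_t=z),\qquad \Sigma_t(z)=\operatorname{Cov}(V\mid Z_t=z).$$
Define
$$W=W_{\theta,g}=E\{g'(Z_\theta)^2\Sigma_\theta(Z_\theta)\},\qquad w_{\theta,g}(z)=f_\theta(z)\operatorname{tr}\{W^{-1}\Sigma_\theta(z)\}.$$
The efficient asymptotic covariance is $\sigma^2W^{-1}$. We therefore define the excess risk and its minimax value by
$$\mathcal E_n(\hat\theta;\theta,g)=\frac n{\sigma^2}E(\hat\theta-\theta)^\top W(\hat\theta-\theta)-q,\qquad 
\Delta_n(\mathcal F)=\inf_{\hat\theta}\sup_{\theta\in\Theta,\,g\in\mathcal F}\mathcal E_n(\hat\theta;\theta,g).$$

The second problem is univariate. Suppose that $\theta$ is known, and that a rule $\mathcal A$ maps $m$ pairs $(Z_{\theta,i},Y_i)$ to an estimate $d$ of $g'$. Put
$$\mathcal R_m(\mathcal A;\theta,g)=E\int(d-g')^2w_{\theta,g},\qquad r_m(\mathcal F)=\sup_{\theta\in\Theta}\inf_{\mathcal A}\sup_{g\in\mathcal F}\mathcal R_m(\mathcal A;\theta,g).$$
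In both infima the design law is fixed.

Throughout the paper,
$$b=n^{-1/(2s)},\qquad \tau=n^{-1+1/s}=b^{2s-2}=\frac1{nb^2},\qquad n_\pm=\lfloor n\pm2n/\log n\rfloor.$$
Changing the index slightly changes the argument of the link. Accordingly, let
$$\mathcal F^+=\{g\circ\phi:\ g\in\mathcal F,\ \|\phi-\mathrm{id}\|_{H^{l+2}(\mathbb R)}\le b^{1/2}\},$$
where $H^{l+2}$ is the $L^2$ Sobolev space.

## 3. THE ESTIMATION METHOD

Let $\mathcal A_t$, $t\in\Theta$, be arbitrary rules for the univariate problem. Put
$$\rho_0=n^{-s/(2s+1)},\qquad \rho=\rho_0n^{1/(50s)},\qquad M=\lceil20s\rceil.$$
Since $s\ge3/2$,

$$\rho^2\le\tau,\qquad \rho/b\le n^{-1/40},\qquad n\rho^3\le n^{-1/20},\qquad b^M\le n^{-10}. \tag{2}$$

Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one, vanishing moments of orders $1,\dots,M$, and Fourier transform bounded by one. One choice is $\hat K=1-(1-\hat k^2)^M$, where $k$ is a smooth even density with small support. Write $K_b=K(\cdot/b)/b$ and $v_b=K_b*v$.

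Let $\mathcal G_n\subset\mathcal G$ be a minimal $\rho_0$-net in $L^2[-\log n,\log n]$, and let $\Theta_n$ be a minimal $n^{-1}$-net of $\Theta$. Split the sample into $J=\lceil\log n\rceil$ folds $I_k$ of equal even size $N$. The $O(\log n)$ leftover observations affect none of our bounds, so we take $n=JN$. Draw one vector $\upsilon$ uniformly from $\{1/n,2/n,\dots,1\}^q$. For each $k$, call the observations outside $I_k$ the training sample and proceed as follows.

**Step 1.** Fit (1) to the training sample by least squares over $\Theta_n\times\mathcal G_n$, obtaining $\tilde\theta_k$. Round $\tilde\theta_k$ to the nearest point of $\rho(\mathbb Z^q+\upsilon)$ and project it onto $\Theta$. Call the result $\bar\theta_k$.

**Step 2.** Use only the training pairs $(Z_{\bar\theta_k,i},Y_i)$. Compute the least squares link $\hat g$ in $\mathcal G_n$ and the density estimate $\tilde f$ with kernel $K_b$. Apply $\mathcal A_{\bar\theta_k}$ to the first $n_-$ pairs, and truncate its output to $[-2A,2A]$ to obtain $d$. If $\int(d-\hat g')^2|\tilde f|>n^{-1/40}$, replace $d$ by $\hat g'$. Set
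$$a=d_b/(\tilde f^2+\tau^2)^{1/2}.$$

**Step 3.** For each of the two halves $I$ of $I_k$, form
$$\Psi_I(t)=\frac1{|I|(|I|-1)}\sum_{i\ne j\in I}a(Z_{t,i})K_b(Z_{t,i}-Z_{t,j})(V_i-V_j)\{Y_i-\hat g_b(Z_{t,i})\}.$$
In the ball $|t-\bar\theta_k|\le q\rho$, let $t_1,t_2$ be the zeros of these two functions, and let $t_{12}$ be the zero of their average. Use $\bar\theta_k$ whenever there is no unique zero. Put $\hat\theta_k=2t_{12}-(t_1+t_2)/2$.

The final estimator is $\hat\theta=J^{-1}\sum_k\hat\theta_k$.

The double sum is modeled on the estimating equation of rMAVE, with the local slope replaced by an arbitrary derivative estimate. The other devices are cross-fitting (Schick, 1986), Le Cam's discretization of a pilot estimator, and the half-sample jackknife (Quenouille, 1949). Apart from the rules $\mathcal A_t$, the method uses no knowledge of the design law or of $\sigma$.

## 4. SECOND-ORDER RISKS

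Assume (C1)–(C3). In the two theorems, $C$ and the $o(1)$ terms depend only on the design, $\sigma,\Theta,s,A$, and $K$. The class $\mathcal F\subset\mathcal G$ is arbitrary and may depend on $n$.

**THEOREM 4.1.** *For all rules $\mathcal A_t$, all $\theta\in\Theta$, and all $g\in\mathcal G$, the estimator of Section 3 satisfies*
$$\mathcal E_n(\hat\theta;\theta,g)\le\{1+o(1)\}\bar{\mathcal R}+\tau(\log n)^C,$$
*where $\bar{\mathcal R}$ is the supremum of $\mathcal R_{n_-}(\mathcal A_t;t,G)$ over $t\in\Theta$ with $|t-\theta|\le b$ and $G\in\{g\}^+$. In particular,*
$$\Delta_n(\mathcal F)\le\{1+o(1)\}\,r_{n_-}(\mathcal F^+)+\tau(\log n)^C.$$

**THEOREM 4.2.** *We have*
$$\Delta_n(\mathcal F^+)\ge\{1-o(1)\}\,r_{n_+}(\mathcal F)-\tau(\log n)^C.$$

The additive term is polynomially smaller than $n^{-(2s-2)/(2s+1)}$, the classical rate for a first derivative (Stone, 1982). The theorems require no convexity of $\mathcal F$ and no linearity or stability of the rules. For Sobolev balls the two bounds can be evaluated exactly.

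**COROLLARY 4.3.** *Assume (C1) and (C2). Let $s\ge2$ be an integer and $L>0$. Let $g_0$ be nonconstant, with bounded derivatives of orders $1,\dots,s+1$. Put*
$$\mathcal F_n=\Big\{g_0+v:\int(v^{(s)})^2\le L,\ \int v^2\le\frac1{\log n}\Big\},\qquad \Lambda=\max_{\theta\in\Theta}\int\frac{w_{\theta,g_0}^{(2s+1)/(2s-2)}}{f_\theta}.$$
*Then*
$$\Delta_n(\mathcal F_n)\sim\frac{2s+1}3\,L^{3/(2s+1)}\left\{\frac{(s-1)\sigma^2\Lambda}{\pi(s+2)(2s+1)\,n}\right\}^{(2s-2)/(2s+1)}.$$

For $s=2$ the right side is $\frac53L^{3/5}\{\sigma^2\Lambda/(20\pi n)\}^{2/5}$. This is an asymptotic lower bound for the maximal excess of every estimator, including rOPG and rMAVE with any bandwidth. We do not determine the excess risks of those two estimators.

The bound is attained by estimating $g'$ with a local bandwidth proportional to $n^{-1/(2s+1)}w(z)^{-1/(2s-2)}$. The derivative therefore needs no undersmoothing, although the auxiliary bandwidth $b$ is smaller. This rule is tuned to the design, $\sigma$, $L$, and $g_0$, as the definition of $\Delta_n$ permits. We do not study adaptation to these quantities.

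If $\inf g_0'>0$, all links in $\mathcal F_n$ are eventually increasing. Knowing that the link is monotone then does not reduce the constant.

## 5. PROOFS

We take $\sigma=1$; other values only rescale the calculations. The notation $x\lesssim y$, or $x=\tilde O(y)$, means $|x|\le(\log n)^Cy$. We repeatedly use $\tilde O(x\tau^{1/2})\le o(1)x^2+\tilde O(\tau)$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$. The *central range* is $|z|\le C\log n$. Both $X$ and $\varepsilon$ are sub-Gaussian, and the quantities that we truncate are bounded by polynomials in $n$ and the data. Exceptional events and values outside the central range therefore contribute $O(n^{-j})$ for every $j$, and we omit such terms.

Subscripts $\theta,g$ are usually dropped. We write $\|\cdot\|$ and $\|\cdot\|_w$ for the norms of $L^2(f)$ and $L^2(w)$, and $|x|_W^2=x^\top Wx$. Put
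$$\tilde V=V-\mu(Z),\qquad \ell_i=W^{-1}g'(Z_i)\tilde V_i\varepsilon_i.$$
Let $\chi_n(z)=\chi(z/\log n)$, where $\chi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. The elementary facts in Lemma 5.4 are used throughout.

**LEMMA 5.1.** *W.o.p., $|\tilde\theta_k-\theta|\lesssim\rho_0$. Suppose that Step 2 is run at a nonrandom $t\in\Theta$ with $|t-\theta|\le q\rho$, and put $\lambda=\|d-g'\|_w^2$. Then w.o.p.*

$$\|\hat g_b-g\|\lesssim\rho,\qquad \|af-d_b\|\lesssim\tau^{1/2},\qquad \lambda\lesssim n^{-1/40},\qquad |a^{(j)}|\lesssim\frac{b^{-j}}{f+\tau}, \tag{3}$$

*the last bound holding for $0\le j\le4$ on the central range. Moreover,*
$$E\lambda\le\{1+o(1)\}\bar{\mathcal R}+\tilde O(\tau).$$

**LEMMA 5.2.** *Condition on $\upsilon$ and on a training sample for which $|\tilde\theta_k-\theta|\lesssim\rho_0$ and (3) hold. Put*
$$H=E\{(afg'\Sigma)(Z)\},\qquad Q_k=\frac1N\sum_{i\in I_k}(H^{-1}af-W^{-1}g')(Z_i)\tilde V_i\varepsilon_i.$$
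*Then w.o.p.*
$$\hat\theta_k-\theta=\frac1N\sum_{i\in I_k}\ell_i+Q_k+Q_k^*+\tilde O(\tau n^{-1/2}),$$
*where $Q_k^*$ has mean zero, is uncorrelated with every $\ell_i$, and satisfies $nE|Q_k^*|^2\lesssim\tau$.*

For the third lemma, let $\phi-\mathrm{id}$ be supported in the central range, with its derivatives of every order, including order zero, $\tilde O(b)$. Put $\zeta=\phi(Z)$ and $\Sigma^*(\zeta)=\phi'(Z)^2\Sigma(Z)$.

**LEMMA 5.3.** *Let $g$ have a finitely supported prior on $\mathcal G$, and let $Y_i=g(\zeta_i)+\varepsilon_i$, $i\le n$. Let $\bar g$ be the posterior mean of $g$ given the pairs $(\zeta_i,Y_i)$, $i\ge2$. Let $s_i$ be the posterior mean of $g'(\zeta_i)\varepsilon_i$ given all $n$ pairs. With $\gamma=\operatorname{tr}\{W_{\theta,g\circ\phi}^{-1}\Sigma^*(\zeta_1)\}$,*
$$q-E(s_1^2\gamma)\ge\{1-o(1)\}E\big[\{g'(\zeta_1)-\bar g'(\zeta_1)\}^2\gamma\big]-\tilde O(\tau).$$

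**Proof of Theorem 4.1.** Condition on $\upsilon$. Set $Q_k=Q_k^*=0$ on exceptional training samples. By Lemma 5.1, w.o.p. $\bar\theta_k$ is one of at most $2^q$ nonrandom points.

Given the training sample, $Q_k$ is centered, and for $i\in I_k$,
$$E(Q_k\ell_i^\top)=N^{-1}(H^{-1}HW^{-1}-W^{-1})=0.$$
Thus $Q_k+Q_k^*$ is uncorrelated with all $\ell_i$, including those in its training sample. Since $E|\ell_i|_W^2=q$, Lemma 5.2 gives

$$\mathcal E_n\le\{1+o(1)\}\,nE\Big|J^{-1}\sum_kQ_k\Big|_W^2+\tilde O(\tau). \tag{4}$$

We first bound a single fold. Given its training sample, put
$$D=E\{((af-g')^2\Sigma)(Z)\},\qquad P=H-W.$$
Then
$$E\{(a^2f^2\Sigma)(Z)\}=W+2P+D\le HW^{-1}H+D.$$
By (3) and Lemma 5.4, $\|af-g'\|_w\le\{1+o(1)\}\lambda^{1/2}+\tilde O(\tau^{1/2})$. Hence $|P|\lesssim(\lambda+\tau)^{1/2}$ and $P\to0$. It follows that

$$NE(|Q_k|_W^2\mid\text{training})\le\operatorname{tr}(WH^{-1}DH^{-1})\le\{1+o(1)\}\lambda+\tilde O(\tau). \tag{5}$$

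It remains to control the dependence between folds. Call $\upsilon$ bad if the distance from $\theta$ to the boundary of its rounding cell is at most the bound $\tilde O(\rho_0)$ of Lemma 5.1. This has probability $\tilde O(n^{-1/(50s)})$. For bad $\upsilon$, bound $\lambda$ by its sum over the $2^q$ possible points. Minkowski's inequality and (5) bound the right side of (4) by $\tilde O(\bar{\mathcal R}+\tau)$. The bad values therefore contribute $o(\bar{\mathcal R}+\tau)$.

For any other $\upsilon$, all $\bar\theta_k$ equal one nonrandom point $t$ w.o.p., so we may suppose that Step 2 is run at $t$. Put $T_k=H^{-1}d_b-W^{-1}g_b'$ and
$$Q_k^\circ=\frac1N\sum_{i\in I_k}T_k(Z_{t,i})\{V_i-E(V_i\mid Z_{t,i},Y_i)\}\{Y_i-g(Z_{t,i})\},$$
with $Q_k^\circ=0$ if (3) fails. Every $T_k$, and the event (3), is determined by the pairs $(Z_{t,i},Y_i)$, $i\le n$. Given these pairs, the $V_i$ are independent. Hence the $Q_k^\circ$ are mutually uncorrelated, whatever the rule $\mathcal A_t$ may be.

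We compare the summands of $Q_k$ and $Q_k^\circ$ in three steps.

1. Replacing $H^{-1}af-W^{-1}g'$ by $T_k$ costs $\tilde O(\tau^{1/2})$ in $L^2$.
2. Since $T_k=H^{-1}(d-g')_b+(H^{-1}-W^{-1})g_b'$, we have $\|T_k'\|\lesssim(\lambda+\tau)^{1/2}/b$. Replacing $T_k(Z)$ by $T_k(Z_t)$ thus costs $\tilde O\{(\rho/b)(\lambda+\tau)^{1/2}\}$.
3. Conditioning on $Y$ in addition to $Z_t$ changes the density of $V$ by a factor $1+\tilde O(\rho)$, outside a negligible tail. Thus $E(V\mid Z_t,Y)=\mu(Z)+\tilde O(\rho)$. Also $Y-g(Z_t)=\varepsilon+\tilde O(\rho)$.

Both sets of summands are independent and centered given the training sample. By (2),
$$NE|Q_k-Q_k^\circ|^2\lesssim n^{-1/20}E\lambda+\tau.$$
Apply Minkowski's inequality to these differences and orthogonality to the $Q_k^\circ$. With (5), this gives
$$nE\Big|J^{-1}\sum_kQ_k\Big|_W^2\le\{1+o(1)\}E\lambda+\tilde O(\tau).$$
Lemma 5.1 and (4) prove the first assertion. For the second, choose each $\mathcal A_t$ within $\tau$ of minimax over $\mathcal F^+$. Only finitely many $t$ are used. ∎

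**Proof of Theorem 4.2.** In the univariate problem we may restrict attention to estimates bounded by $A$. These rules form a weakly compact convex set, on which each risk is convex and lower semicontinuous. The minimax theorem therefore provides $\theta_0\in\Theta$ and a finitely supported prior $\Pi$ on $\mathcal F$ whose Bayes risk at $\theta_0$, with $n_+$ observations, is at least $r_{n_+}(\mathcal F)-\tau$.

We need a family in which a move in $\theta_j$ changes the argument of $g$ in the direction $\tilde V_j$. When $q>1$, these $q$ moves need not commute. We accommodate this with additional parameters at decreasing scales, in the spirit of the lifting of Rothschild and Stein (1976).

Choose $\theta^*=\theta_0+O(b)$ such that $\theta^*+[-b,b]^q\subset\Theta$. Expand each component of $\chi_n\mu_\theta$ in $\theta-\theta^*$ to order $M$, and let $\mathcal B_1$ be the finite list of coefficient functions. On this cube and for $|z|\le\log n$,
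$$\mu_{\theta,j}(z)=\sum_{B\in\mathcal B_1}\alpha_{jB}(\theta)B(z)+\tilde O(b^M),$$
where each $\alpha_{jB}$ is zero or a monomial in $\theta-\theta^*$. Let $\mathcal B_{i+1}$ be the list of products $B'F$, indexed by $(B,F)\in\mathcal B_i\times\mathcal B_1$. Define
$$\phi(z)=z+\sum_{i=1}^Mb^i\sum_{B\in\mathcal B_i}c_BB(z).$$

Give the $c_B$ and the coordinates of $(\theta-\theta^*)/b$ independent densities $\cos^2(\pi x/2)$ on $[-1,1]$. Write $\omega=(\theta,(c_B))$ and let $\pi_0$ be its density. Independently draw $g$ from $\Pi$, and use the link $g\circ\phi$. For large $n$ this link belongs to $\mathcal F^+$.

Consider the vector fields
$$D_j=\frac\partial{\partial\theta_j}-\frac1b\sum_{B\in\mathcal B_1}\alpha_{jB}\frac\partial{\partial c_B}-\frac1b\sum_{i<M}\sum_{B\in\mathcal B_i}\sum_{F\in\mathcal B_1}c_B\alpha_{jF}\frac\partial{\partial c_{B'F}}.$$
No coefficient depends on the coordinate that it moves, so each $D_j$ is divergence free. At a fixed $z$ with $|z|\le\log n$,
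$$D_j\phi(z)=-\mu_{\theta,j}(z)\phi'(z)+\tilde O(b^M).$$
Thus $\zeta=\phi(Z_\theta)$ satisfies

$$D_j\zeta=\phi'(Z)\tilde V_j+\tilde O(b^M). \tag{6}$$

Let $p_\omega$ be the density of the sample after averaging over $\Pi$, and let $S_j=D_j\log(p_\omega\pi_0)$. We may assume that $\hat\theta$ has finite Bayes risk. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives $E\{(\hat\theta-\theta)^\top S\}=q$. With $W=W_{\theta,g\circ\phi}$, the inequality $nx^\top Wx\ge2x^\top S-S^\top W^{-1}S/n$ yields

$$\Delta_n(\mathcal F^+)\ge q-n^{-1}E(S^\top W^{-1}S). \tag{7}$$

By (6), up to an error $O(n^{-8})$ in $L^2$,
$$S=S_0+\sum_{i=1}^ns_i\phi'(Z_i)\tilde V_i.$$
Here $S_0=(D_j\log\pi_0)_j$ satisfies $E|S_0|^2\le Cb^{-2}=Cn\tau$, and $s_i$ is defined as in Lemma 5.3, given $\omega$. Given $\omega$, $g$, and all $(Z_i,Y_i)$, the vectors $\tilde V_i$ are independent and centered. Therefore
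$$n^{-1}E(S^\top W^{-1}S)=E(s_1^2\gamma)+O(\tau).$$
By (7) and Lemma 5.3,
$$\Delta_n(\mathcal F^+)\ge\{1-o(1)\}E\big[\{g'(\zeta_1)-\bar g'(\zeta_1)\}^2\gamma\big]-\tilde O(\tau).$$

Fix $\omega$. On the central range, the density of $\zeta$ and the matrix $\Sigma^*$ are within factors $1+\tilde O(b)$ of $f_{\theta_0}$ and $\Sigma_{\theta_0}$. The last expectation is therefore at least $\{1-o(1)\}E\int(g'-\bar g')^2w_{\theta_0,g}$.

Finally, rejection sampling converts $n_+$ pairs with design $f_{\theta_0}$ into $n-1$ pairs with the design of $\zeta$, up to a negligible total variation error. Thus $\bar g'$ can be reproduced by a randomized rule in the $n_+$-observation problem. Its Bayes risk is at least $r_{n_+}(\math F)-\tau$, which completes the proof. ∎

**Proof of Corollary 4.3.** Let $\mathcal F(L,C)$ be $\mathcal F_n$ with $1/\log n$ replaced by $C/\log n$. By interpolation, uniformly over this class,
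$$\|v\|_\infty+\|v'\|_\infty\to0,\qquad \|v^{(i)}\|_2\to0\quad(i<s).$$
Hence (C3) holds for a suitable $A$, and $w_{\theta,g}/w_{\theta,g_0}\to1$ uniformly. The chain rule gives $\mathcal F(L',C)^+\subset\mathcal F(L'',2C)$ for $L'<L''$ and large $n$. By the theorems, it suffices to evaluate $r_m(\mathcal F(L,C))$ for $m\sim n$. The calculation localizes that of Pinsker (1980) and does not depend on $C$; we write $m=n$.

Put $w=w_{\theta,g_0}$ and
$$k_s=\frac{\pi(s+2)(2s+1)}{s-1},\qquad \beta=\Big(\frac\Lambda{k_sLn}\Big)^{(2s-2)/(2s+1)},\qquad h(z)=\Big\{\frac\beta{w(z)}\Big\}^{1/(2s-2)}.$$
We must show that $r_n\sim(2s+1)\beta L/3$. Note that

$$\frac1n\int\frac w{fh^3}\le k_s\beta L, \tag{8}$$

with equality when $\theta$ attains $\Lambda$.

*Upper bound.* Take smooth translates $\psi_j$, with supports of length $2\eta$ and bounded overlap, such that $\sum_j\psi_j^2=1$. For $v_j=\psi_jv$,
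$$v'=\sum_j\psi_jv_j',\qquad \sum_j\|v_j^{(s)}\|_2^2\le L+o(1).$$
Let $w_j$ be the maximum of $w$ on the support of $\psi_j$, and put $h_j=(\beta/w_j)^{1/(2s-2)}$. Let the kernel $P$ have Fourier transform $(1-|x|^{s-1})_+$. Estimate $g'$ by $g_0'+\sum_j\psi_jd_j$, where
$$d_j(z)=\frac1n\sum_i\frac{\psi_j(Z_i)\{Y_i-g_0(Z_i)\}}{f(Z_i)}(P_{h_j})'(z-Z_i).$$
By Cauchy–Schwarz, the weighted loss is at most $\sum_jw_j\|d_j-v_j'\|_2^2$. Plancherel's identity and a variance calculation bound its expectation by
$$\beta\sum_j\|v_j^{(s)}\|_2^2+\frac{1+o(1)}n\|P'\|_2^2\sum_j\frac{w_j}{h_j^3}\int\frac{\psi_j^2}f.$$
Here $\|P'\|_2^2=2(s-1)/(3k_s)$. As $\eta\to0$, the last sum is asymptotic to $\int w/(fh^3)$, uniformly in $\theta$. This follows by dominated convergence from Lemma 5.4(a). By (8), the resulting bound is $\beta L+2(s-1)\beta L/3$, as required.

*Lower bound.* Let $\theta$ attain $\Lambda$, and fix $R$. Fill $[-R,R]$ with intervals $[z_j,z_j+\eta]$ separated by gaps of length $2\eta^2$. Choose smooth functions $0\le\psi_j\le1$ with disjoint supports, each equal to one on its interval. Write $h_j=h(z_j)$, $f_j=f(z_j)$, and $x_k=\pi k/\eta$. Consider
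$$v(z)=\sum_j\psi_j(z)\sum_{k:\ \eta\le x_kh_j<1}c_{jk}(2/\eta)^{1/2}\sin\{x_k(z-z_j)\}.$$
Let the $c_{jk}$ be independent, with variances
$$\nu_{jk}^2=\frac{(x_kh_j)^{1-s}-1}{nf_j}.$$
Take $c_{jk}/\nu_{jk}$ to have a centered, compactly supported density with Fisher information at most $1+\eta$.

Let $n\to\infty$ and then $\eta\to0$. Riemann sums and (8) give
$$E\|v^{(s)}\|_2^2\to\lim_n\frac1{k_sn}\int_{-R}^R\frac1{fh^{2s+1}}<L.$$
For fixed $\eta$, this quadratic form in the standardized coefficients has bounded trace and operator norm $O(n^{-1/(2s+1)})$. Its variance therefore tends to zero. Also $\|v\|_2\to0$ at a polynomial rate, so $g_0+v\in\mathcal F(L,C)$ with probability tending to one.

On the whole support of the prior, $\|v'\|_w^2=O(\beta)$. We may project estimates of $v'$ onto a ball of this size, so the draws outside the class contribute only $o(\beta)$ to the Bayes risk.

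On each interval, the derivatives of the sine functions are orthogonal. The van Trees inequality bounds the Bayes risk for $c_{jk}$ below by
$$\frac{1-O(\eta)}{nf_j+\nu_{jk}^{-2}}=\{1-O(\eta)\}\frac{1-(x_kh_j)^{s-1}}{nf_j}.$$
Multiply by $x_k^2$ and the minimum of $w$ on the interval, and sum. In the same limits, the result is asymptotic to
$$\frac{s-1}{3\pi(s+2)n}\int_{-R}^R\frac w{fh^3}.$$
Letting $R\to\infty$ and using (8) gives $(2s+1)\beta L/3$. ∎

### 5.1. Proofs of the Lemmas

**Proof of Lemma 5.1.** Write $\delta=\theta-t$. By Lemma 5.4(b),
$$g(Z_\theta)=g(Z_t)+g'(Z_t)\delta^\top V+O(|\delta|^{3/2})\quad\text{in }L^2.$$
Hence $E\operatorname{Var}\{g(Z_\theta)\mid Z_t\}\ge c|\delta|^2$ for small $\delta$. The bound extends to all $\theta,t\in\Theta$ by compactness. Indeed, the Lipschitz and oscillation conditions define a compact set under locally uniform convergence. Since the design density is positive, the conditional variance can vanish for $\delta\ne0$ only if $g$ is constant.

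Lemma 5.5(a) now gives $|\tilde\theta_k-\theta|\lesssim\rho_0$ w.o.p. At the fixed point $t$ it gives $\|\hat g-g\|\lesssim\rho$. By Lemma 5.4,
$$\|\hat g_b-g\|\lesssim\rho,\qquad \|\hat g'-g'\|\lesssim\rho/b+\tau^{1/2}\lesssim n^{-1/40}.$$

Bernstein's inequality and a net argument give, w.o.p. on the central range,
$$|\tilde f^{(j)}-f_t^{(j)}|\lesssim b^{1/2-j}\{(f\tau)^{1/2}+\tau\},\qquad 0\le j\le4.$$
Thus $(\tilde f^2+\tau^2)^{1/2}\asymp f+\tau$, and the bound on $a^{(j)}$ follows. Also
$$\big|f(\tilde f^2+\tau^2)^{-1/2}-1\big|\lesssim\rho+\{\tau/(f+\tau)\}^{1/2},$$
which gives $\|af-d_b\|\lesssim\tau^{1/2}$.

The integral tested in Step 2 is $\{1+o(1)\}\|d-\hat g'\|^2+\tilde O(\tau)$. Its threshold $n^{-1/40}$ is polynomially larger than $\|\hat g'-g'\|^2$. Consequently, w.o.p. the replacement can only reduce $\lambda$, and in either case $\lambda\lesssim n^{-1/40}$.

It remains to bound the risk of the original, truncated output $d$. Let
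$$\phi(z)=z+\chi_n(z)\delta^\top\mu_t(z),\qquad G=g\circ\phi\in\{g\}^+.$$
We compare the actual law of $(Z_t,Y)$ with the law under which $Y=G(Z_t)+\varepsilon$. Put $y=Y-G(Z_t)$. For $|Z_t|,|y|\le\log n$, the likelihood ratio is
$$\mathcal L=\int e^{xy-x^2/2}\,dF(x)=1+y\int x\,dF(x)+\tilde O(\rho^2),$$
where $F$ is the conditional law of $g(Z_\theta)-G(Z_t)$ given $Z_t$.

The linear term in $\delta$ cancels from $\int x\,dF$. By Lemma 5.4(b), this mean has $L^2$ norm $\tilde O(\rho^{3/2})$. On the stated range, $\mathcal L-1$ is therefore $\tilde O(\rho)$, with second moment $\tilde O(\rho^3)$. Under the actual law its mean is also $\tilde O(\rho^3)$, because the untruncated mean of $\mathcal L-1$ under the comparison law is zero.

By Bernstein's inequality and (2), the likelihood ratio of the $n_-$ pairs is at most $1+o(1)$ w.o.p. Hence
$$E\int(d-G')^2w_{t,G}\le\{1+o(1)\}\bar{\mathcal R},$$
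apart from a negligible term. Finally, $w_{t,G}/w\to1$ uniformly on the central range, and
$$\|G'-g'\|\lesssim\|g'-g_b'\|+\rho(1+\|g_b''\|)\lesssim\tau^{1/2}.$$
This proves the bound on $E\lambda$. ∎

**Proof of Lemma 5.2.** Let $\bar\Psi(t)=E\Psi_I(t)$. The functions $f_t$ and $f_t\mu_t$ have bounded derivatives of all orders, and $K$ has order $M$. Thus, with errors $O(n^{-6})$ in the function and its first three derivatives,
$$\bar\Psi(t)=E\big[a(Z_t)f_t(Z_t)\{V-\mu_t(Z_t)\}\{g(Z_\theta)-\hat g_b(Z_t)\}\big].$$
Any function of $Z_t$ may replace $\hat g_b(Z_t)$ in this expectation. Replacing it by $g(Z_t)$ shows that $\bar\Psi(\theta)=0$ and $\bar\Psi'(\theta)=-H$, up to the same errors.

In the ball of Step 3, the last factor has $L^1$ norm $\tilde O(\rho)$, and its derivatives of order $j\ge1$ are $\tilde O(b^{1-j})$. Leibniz's rule, (2), and (3) give
$$|\bar\Psi^{(j)}(t)|\lesssim b^{1-j},\qquad j=1,2,3.$$

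Let $\kappa_t$ be the kernel of $\Psi_I(t)$. After truncation of $X$ and $\varepsilon$ at $\log n$,
$$b^j|\partial_t^j\kappa_t|\lesssim\frac{1\{|Z_{t,1}-Z_{t,2}|\le b\}}{b(f+\tau)(Z_{t,1})}.$$
The right side is at most $nb$. Its conditional mean given either observation is $\tilde O(1)$. Lemma 5.5(b) and a net of polynomial size give, w.o.p.,
$$\sup_t|\Psi_I^{(j)}(t)-\bar\Psi^{(j)}(t)|\lesssim n^{-1/2}b^{-j},\qquad 0\le j\le3.$$

The derivative of $\Psi_I$ is therefore $-H+o(1)$ throughout the ball, and $H=W+o(1)$. The contraction principle gives a unique zero, at distance $\tilde O(n^{-1/2})$ from $\theta$.

Let $\xi=(\xi_0,\xi_1)$ be the value and derivative of $\Psi_I-\bar\Psi$ at $\theta$, and put $x=H^{-1}\xi_0$. Taylor's formula first shows that the zero is $\theta+x+\tilde O\{1/(nb)\}$. Substituting this back gives
$$\theta+x+H^{-1}\xi_1x+\tfrac12H^{-1}\bar\Psi''(\theta)[x,x]+\tilde O(n^{-3/2}b^{-2}).$$
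The remainder is $\tilde O(\tau n^{-1/2})$. Write the quadratic part as $\Gamma(\xi,\xi)$, with $\Gamma$ symmetric and bilinear.

The same expansion holds for the average of the two functions. If $\xi^{(1)},\xi^{(2)}$ correspond to the two halves, then
$$\hat\theta_k-\theta=\tfrac12H^{-1}(\xi_0^{(1)}+\xi_0^{(2)})+\Gamma(\xi^{(1)},\xi^{(2)})+\tilde O(\tau n^{-1/2}).$$
The bilinear term has conditional mean zero given either half. It is therefore uncorrelated with every $\ell_i$. Its size is $\tilde O\{1/(nb)\}=\tilde O\{(\tau/n)^{1/2}\}$.

Now take the Hoeffding decomposition of $\xi_0$. Up to a negligible error, the projection on the first observation is
$$(af)(Z_1)\tilde V_1\{\varepsilon_1+(g-\hat g_b)(Z_1)\}.$$
The projection on the second is
$$\int(af)(z)K_b(z-Z_2)\{\mu(z)-V_2\}(g-\hat g_b)(z)\,dz.$$
The terms containing $g-\hat g_b$ are functions of $X$ alone, so they are uncorrelated with $\ell_i$. Their $L^2$ norms are $\tilde O(\rho)$.

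The degenerate part is also uncorrelated with every $\ell_i$. It has variance $\tilde O(n^{-2}b^{-1})$, since $E|\kappa_\theta|^2\lesssim1/b$. Center these terms, multiply them by $H^{-1}$, and collect them with the bilinear term into $Q_k^*$. The assertion follows from $\rho^2+1/(nb)\lesssim\tau$. ∎

**Proof of Lemma 5.3.** This is a quantitative form of the missing information principle (Louis, 1982). In this proof, norms refer to the density $f^*$ of $\zeta$, and $W=W_{\theta,g\circ\phi}$. Put $u=g-\bar g$. The posterior mean has no larger Bayes risk than least squares, so Lemma 5.5(a) gives $E\|u\|^2\lesssim\rho_0^2$.

Evaluate all functions at $\zeta_1$ and put $y=Y_1-\bar g=u+\varepsilon_1$. Let $E_-$ be expectation given $\zeta_1$ and the other pairs, and let $\varphi$ be the standard normal density. The conditional density of $y$ is $p(y)=E_-\varphi(y-u)$. Since $E_-u=E_-u'=0$, Bayes' formula gives, for each fixed $y$,
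$$(s_1-\bar g'y)p(y)=E_-\big[(u'y-\bar g'u)\{\varphi(y-u)-\varphi(y)\}\big]-E_-\{u'u\,\varphi(y-u)\}.$$
Integrating absolute values yields
$$E|s_1-\bar g'y|\lesssim E(|uu'|+u^2).$$

Also $|s_1+\bar g'y|\gamma\lesssim1$ w.o.p., because $s_1$ is a conditional expectation of a sub-Gaussian variable. Moreover, $E(\bar g'^2y^2\gamma)=E\{\bar g'^2(1+u^2)\gamma\}$. Since $q=E(g'^2\gamma)$, we obtain

$$q-E(s_1^2\gamma)\ge E(u'^2\gamma)+2E(u'\bar g'\gamma)-\tilde O\{\tau^{1/2}(Eu'^2)^{1/2}+\tau\}. \tag{9}$$

The middle term needs attention because $\gamma$ depends on $g$. It equals $2E\operatorname{tr}(W^{-1}P)$, where
$$P=\int u'\bar g'\,\Sigma^*f^*.$$
Replace $\bar g'$ by $\bar g_b'$ and integrate by parts. Lemma 5.4(b) gives
$$|P|\lesssim\tau^{1/2}+\|u\|(1+\|\bar g_b''\|),\qquad E|P|^2\lesssim\tau.$$

We have $E_-P=0$. The matrix $\bar W=E_-W$ is bounded below. Comparing $W$ with $\int\bar g'^2\Sigma^*f^*$ shows that $E|W-\bar W|^2\lesssim Eu'^2$. Consequently
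$$|E\operatorname{tr}(W^{-1}P)|=\big|E\operatorname{tr}\{(W^{-1}-\bar W^{-1})P\}\big|\lesssim\tau^{1/2}(Eu'^2)^{1/2}.$$
Since $\gamma\ge c>0$, the lemma follows from (9). ∎

### 5.2. Two Supplementary Lemmas

**LEMMA 5.4.** *The following bounds hold uniformly for $t,\theta$ in bounded sets.*

*(a) We have $f_t(z)\le Ce^{-cz^2}$, $|(\log f_t)'(z)|\le C(1+|z|)$, and*
$$P(|V|>x\mid Z_t=z)\le\exp\{C(1+z^2)-cx^2\}.$$
*All derivatives of $\log f_t$, $\mu_t$, and $\Sigma_t$ in $(t,z)$ grow at most polynomially in $z$. Also $\Sigma_t\ge cI$, and $cI\le W\le CI$ for $g\in\mathcal G$. On the central range, $f\lesssim w\lesssim f$. There, moving $t$ and $z$ by at most $x\le b^{1/2}$ changes $f_t(z)$ and $\Sigma_t(z)$ by factors $1+\tilde O(x)$.*

*(b) For $g$ in the convex hull of $\mathcal G$,*
$$\|g_b-g\|\lesssim n^{-1/2},\qquad \|g_b'-g'\|\lesssim\tau^{1/2},\qquad \rho(1+\|g_b''\|)\lesssim\tau^{1/2},$$
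*and $\|g'(\cdot+x)-g'\|_{L^2[z,z+1]}\le C|x|^{1/2}$.*

*(c) For $v$ of at most linear growth, up to negligible terms,*
$$\|v_b\|_w\le\{1+o(1)\}\|v\|_w,\qquad \|(v_b)'\|\lesssim\|v\|/b.$$

**Proof.** The joint density of $(Z_t,V)$ is $\exp\{-\Phi(z-t^\top v,v)\}$. It lies between two multiples of Gaussian densities, which gives the tail bounds. Differentiation under the integral gives the growth bounds. The conditional Fisher information for a shift of $V$ is the expected Hessian in $v$ of $\Phi(z-t^\top v,v)$, which is bounded. The Cramér–Rao inequality gives $\Sigma_t\ge cI$. The oscillation condition then gives $W\ge cI$, and the rest of (a) follows.

For (b), Taylor's formula and the vanishing moments give approximation errors of orders $b^s$ and $b^{s-1}$. If $s\le2$, the modulus condition gives $\|g_b''\|\lesssim b^{s-2}$. If $s>2$, interpolation shows that $g''$ is bounded in $L^2[z,z+1]$, uniformly in $z$. Now use (2).

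For (c), on the central range,
$$\big|w^{1/2}v_b-(w^{1/2}v)_b\big|\lesssim b\,|K_b|*(w^{1/2}|v|).$$
The first bound follows from $|\hat K|\le1$ and Plancherel's identity. The second follows from Young's inequality and the slow variation of $f$. ∎

**LEMMA 5.5.** *(a) A least squares estimator over $\Theta_n\times\mathcal G_n$, or over $\mathcal G_n$ at a fixed index, based on at least $n/2$ observations, has w.o.p. prediction error $\tilde O(\rho_0+x)$ in $L^2$. Here $x$ is the error of the best candidate. The same holds with $\zeta$ as the covariate.*

*(b) Suppose that a kernel satisfies $|\kappa|\lesssim n$, and that the conditional mean of $|\kappa|$ given either argument is $\tilde O(1)$. Its $U$-statistic, based on $N/2$ observations, is within $\tilde O(n^{-1/2})$ of its mean w.o.p.*

**Proof.** For (a), put $h=\rho_0^{1/s}$. By (C3), piecewise polynomials of degree $l$ on intervals of length $h$ approximate $\mathcal G$ within $\tilde O(h^s)$. Reducing $h$ by a logarithmic factor and discretizing the coefficients gives $\log|\mathcal G_n|\lesssim n\rho_0^2$. After truncation, the excess squared loss of a candidate is $\tilde O(1)$, and its variance is at most a logarithmic factor times its mean. Bernstein's inequality and a union bound prove (a).

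For (b), Hoeffding's inequality controls the two first-order projections. For the canonical part $\kappa_0$, the inequality of Giné, Latała, and Zinn (2000), together with decoupling, gives w.o.p.
$$\Big|\sum_{i\ne j}\kappa_0\Big|\lesssim N(E\kappa_0^2)^{1/2}+\{N\sup E(\kappa_0^2\mid\text{one argument})\}^{1/2}+\sup|\kappa_0|.$$
The conditional second moments are $\tilde O(n)$, so the right side is $\tilde O(n^{3/2})$. Dividing by the number of pairs completes the proof. ∎
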